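# On Bootstrap Policies after a Structural Break: Exact Regret Exponents and a Cascade of Lock-ins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap policies for linear quadratic systems choose their own amount of exploration, and it has been argued that this makes them robust to structural breaks. We determine their regret after a break and find the opposite. For a generic break of size $\tau^{-\kappa}$ at time $\tau$, with $\kappa>0$ and $\kappa\ne1/4$, we compute the exact regret exponent at every polynomial horizon. The square root rate survives only if $\kappa\ge1/2$. If $\kappa<1/4$, exploration collapses, and the policy recovers through an unbounded cascade of lock-ins, each ended by a burst. After a break of fixed size, the square root rate returns at time $\tau^{4+o(1)}$ and no earlier. Posterior sampling obeys the same laws.

## I. Introduction

Linear quadratic (LQ) systems are the standard model for reinforcement learning with continuous states and actions. When the dynamics are unknown but constant, regret of order $\sqrt n$ is attained, up to logarithms, by optimism [2], posterior sampling [3], [4], and additive randomization of the fitted model [5]. This order is optimal [6], and exact asymptotics are available for input perturbation [7].

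Faradonbeh, Tewari and Michailidis [1] proposed exploring with the residual bootstrap [8], and derived a square root regret bound for the stabilized system. They also gave a reason to prefer it to a fixed exploration schedule. If the dynamics suddenly change, the residuals should grow, the bootstrap should explore more, and the policy should correct itself. They supported this account with simulations and an informal argument.

Existing guarantees under breaks concern policies that test for changes and discard old data. Luo, Gupta and Kolar [9] obtain regret $\tilde O(\sqrt{Sn})$ with $S$ regimes, given stabilizing controllers. They also point out that their control of the least squares bias needs a fixed gain within each estimation window. Madhusudanarao and Singh [10] use change detection for minimum-variance control. We know of no analysis of how the policies in [1], [5], which keep all their data, recover from a break.

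This paper gives that analysis and identifies three effects.

1. **Amplification.** Least squares attributes the break to the policy's small exploratory moves. A break of size $\epsilon$ at time $\tau$ becomes an estimation error of size $\epsilon\tau^{1/4}$.
2. **Lock-in.** The resulting change of gain makes the data look highly informative. The bootstrap then explores polynomially *less* than before, and the gain settles at a wrong value.
3. **Cascade.** Each lock-in ends in a burst that leads to another, milder lock-in. On a logarithmic scale, the limiting regret curve is a staircase with infinitely many steps.

The qualitative ingredients have precedents. Wrong models that confirm themselves in closed loop were studied by Polderman [11], and bursting by Anderson [12]. Cho, Williams and Sargent [13] analyze self-reinforcing escapes from self-confirming equilibria under least squares with forgetting. The contribution here is the exact law of recovery without forgetting.

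Section II formulates the problem, Section III describes the policies, and Section IV states the results. The proofs are in the appendices.

*Notation.* $M'$ is the transpose and $\|M\|$ the operator norm. Positive constants $c,C$ do not depend on $\tau$. We write $\asymp$ for equality up to constants, using the semidefinite order for matrices. As $\tau\to\infty$:

- $f\lesssim g$ means $f\le\tau^{o(1)}g$, and $f\approx g$ means $f\lesssim g\lesssim f$.
- $f\ll g$ means $f\le\tau^{-c}g$ for some $c>0$.
- $O^*(g)$ is a term of norm $\lesssim g$.
- For a matrix, $M\approx g$ means that *all* its singular values are $\approx g$.

## II. Setting and Problem Formulation

The state $x(t)\in\mathbb R^p$ and input $u(t)\in\mathbb R^r$ satisfy
$$x(t+1)=\theta(t)z(t)+\xi(t+1),\qquad z(t)=[x(t)',u(t)']',$$
with $x(0)$ fixed. The noise vectors are independent and centered, with common covariance $\Sigma\succ0$ and uniformly bounded fourth moments. The cost is $c_t=x(t)'Q_xx(t)+u(t)'Q_uu(t)$, where $Q_x,Q_u\succ0$ are known.

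For a stabilizable $\theta=[A,B]$, let $P=P(\theta)$ be the stabilizing solution of the Riccati equation, and put
$$H=Q_u+B'PB,\qquad G=-H^{-1}B'PA,\qquad F=[I_p,G']',\qquad D=A+BG .$$
Thus $G(\theta)$ is the optimal gain and $D(\theta)$ the optimal closed loop.

**Definition 1.** A break at time $\tau$, with direction $\Delta$ and exponent $\kappa\ge0$, is the sequence
$$\theta(t)=\theta_-:=\theta_++\epsilon\Delta\quad(t<\tau),\qquad\theta(t)=\theta_+\quad(t\ge\tau),\qquad\epsilon=\tau^{-\kappa}.$$
The matrices $\theta_+$ and $\Delta$ are fixed. We write $G_\pm=G(\theta_\pm)$ and $F_\pm=F(\theta_\pm)$.

Let $\pi^\star$ apply $u(t)=G(\theta(t))x(t)$ under the same noise. The regret of a policy $\pi$ is
$$\mathcal R_n=\sum_{t<n}[c_t(\pi)-c_t(\pi^\star)].$$

**Problem 1.** For a bootstrap policy that is unaware of the break, find the order of $\mathcal R_n$ at $n=\tau^a$, for each $a>1$.

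The analysis in [1] takes place after a stabilization phase. The first assumption describes what that phase provides.

**Assumption 1.** The policy knows a compact convex set $\Theta$ of stabilizable models, with $\theta_\pm$ in its interior, and a ball $\mathcal G$ of gains containing $G(\Theta)$. The matrices $A+BG$, for $[A,B]\in\Theta$ and $G\in\mathcal G$, are uniform contractions in a common norm. Further, $r\le p$, and $A$ is invertible on $\Theta$.

When $r\le p$, every sufficiently small ball around a stabilizable system with invertible $A$ qualifies.

**Assumption 2.** If $\kappa>0$, then $\Delta F_+$ is invertible and the derivative $\mathrm dG_{\theta_+}(\Delta)$ has rank $r$. If $\kappa=0$, then $\Delta F_-$ is invertible and $G_--G_+$ has rank $r$.

This holds for Lebesgue almost every admissible $\Delta$, because $G$ is analytic with surjective derivative (Lemma 1).

## III. Algorithms

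Fix $\beta>1$. The update times are $t_0=0$ and $t_k=\lceil\beta^k\rceil$ for $k\ge1$. During episode $k$, which consists of the times $t_k\le t<t_{k+1}$, the policy applies $u(t)=G_kx(t)$. Put $F_k=[I_p,G_k']'$. The Gram matrix and least squares estimate are
$$U_k=\sum_{t<t_k}z(t)z(t)',\qquad\tilde\theta_k=\sum_{t<t_k}x(t+1)z(t)'\,U_k^{-1}.$$

### A. Residual Bootstrap

The following is the resampling procedure of [1].

**Algorithm 1 (Bootstrap at time $t_k$).**

1. Compute and center the residuals $x(t+1)-\tilde\theta_kz(t)$, for $t<t_k$.
2. Draw $\hat\xi(1),\dots,\hat\xi(t_k)$ from them independently and uniformly.
3. Starting at $\hat x(0)=x(0)$, simulate $\hat x(t+1)=\tilde\theta_k\hat z(t)+\hat\xi(t+1)$, where $\hat z(t)=F_j\hat x(t)$ in episode $j$.
4. Return the least squares estimate $\hat\theta_k$ from this surrogate trajectory.

We study three rules for drawing a model. Below, $Z$ is a fresh standard Gaussian matrix.

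- **(B)** Residual bootstrap: $\hat\theta_k$ is given by Algorithm 1.
- **(P)** Posterior sampling: $\hat\theta_k=\tilde\theta_k+ZU_k^{-1/2}$.
- **(A)** Additive randomization: $\hat\theta_k=\tilde\theta_k+t_k^{-1/4}Z$.

The first two set the amount of exploration from the data. The third follows a schedule.

### B. Policy Design

The proof in [1] assumes stability and refers to random feedback [14] for obtaining it. We make this safeguard explicit.

**Algorithm 2 (Policy).** At time $t_k$:

1. If $k\ge1$, $\lambda_{\min}(U_k)\ge t_k^{1/4}$ and $\tilde\theta_k\in\Theta$, draw $\hat\theta_k$. If also $\hat\theta_k\in\Theta$, set $G_k=G(\hat\theta_k)$.
2. In every other case, draw $G_k$ uniformly from $\mathcal G$. We call this a *fallback*.

The proofs show that, with probability tending to one, the fallback is rare between time $\tau^{1/4}$ and any polynomial horizon. It occurs exactly once if $0<\kappa<1/4$, and never if $\kappa>1/4$.

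## IV. Theoretical Results

Assumptions 1 and 2 are in force throughout. The break occurs at an update time $\tau=t_m$, and $m\to\infty$.

For $\kappa<1/4$, put $\mu=1-2\kappa$ and $j_0=a_0=1$. Define
$$j_{i+1}=\begin{cases}\mu+j_i/2&\text{for (B) and (P)},\\[2pt]\tfrac23(\mu+j_i)&\text{for (A)},\end{cases}\qquad a_{i+1}=j_{i+1}+2(j_i-\mu).\tag{1}$$
Both sequences increase strictly, with $j_i\to2\mu$ and $a_i\to4\mu$.

**Theorem 1.** *Let $\kappa>0$ with $\kappa\ne1/4$, and let $n=\lfloor\tau^a\rfloor$ with $a>1$. Under each of the three rules, Algorithm 2 satisfies*
$$\mathcal R_n=\tau^{\rho(a)+o_P(1)},$$
*where $\rho$ is as follows.*

*(i) If $\kappa>1/4$, then $\rho(a)=\max\{a/2,\ 3/2-2\kappa\}$.*

*(ii) If $\kappa<1/4$, then*
$$\rho(a)=\begin{cases}\max\{j_i,\ a-2(j_i-\mu)\},&a_i\le a\le a_{i+1},\\ a/2,&a\ge4\mu.\end{cases}$$
*Moreover, for $a_i<a<a_{i+1}$, the smallest eigenvalue of the Gram matrix at time $n$ is $\tau^{j_i+o_P(1)}$.*

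**Theorem 2.** *Let $\kappa=0$, and let $n=\lfloor\tau^a\rfloor$ with $a>1$. Under each of the three rules, for every $\eta>0$, with probability tending to one,*
$$\tau^{-\eta}\max\{\tau^{2/3}n^{1/3},\sqrt n\}\le\mathcal R_n\le\tau^{\eta}\max\{\tau^2,\sqrt n\}.$$
*In particular, $\mathcal R_n=n^{1/2+o_P(1)}$ if and only if $a\ge4$.*

The theorems have three consequences for the robustness question.

First, the square root rate holds at all these horizons only for breaks of size at most $\tau^{-1/2}$. This is far below the policy's own estimation error $\tau^{-1/4}$. For breaks of fixed size, $n^{1/4+\eta}$ outdated samples suffice to destroy the rate at horizon $n$. Policies that restart avoid these losses [9].

Second, the feedback proposed in [1] acts in the opposite direction. The resampled residuals keep a covariance of constant order (Lemma 3). In case (ii), the smallest Gram eigenvalue jumps from $\sqrt\tau$ to $\tau$, so the bootstrap perturbation falls from $\tau^{-1/4}$ to $\tau^{-1/2}$.

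Third, the first lock-in ends at $\tau^{3/2+2\kappa}$ under the bootstrap, but at $\tau^{4(1+2\kappa)/3}$ under the fixed schedule. Between these times the bootstrap has polynomially larger regret. At later times the two staircases can cross.

### A. Illustration

As $\kappa\downarrow0$, the exponents for (B) and (P) tend to those in the table.

| Lock-in | Error of the gain | Size of exploration | End time | Regret at the end |
|---|---|---|---|---|
| 0 | $1$ | $\tau^{-1/2}$ | $\tau^{3/2}$ | $\tau^{3/2}$ |
| 1 | $\tau^{-1/2}$ | $\tau^{-3/4}$ | $\tau^{11/4}$ | $\tau^{7/4}$ |
| 2 | $\tau^{-3/4}$ | $\tau^{-7/8}$ | $\tau^{27/8}$ | $\tau^{15/8}$ |
| limit | $\tau^{-1}$ | $\tau^{-1}$ | $\tau^4$ | $\tau^2$ |

Thus, for any $\eta>0$, one vanishingly small break at time $n^{2/3}$ can cause regret $n^{1-\eta}$.

The following informal calculation explains (1). Old data bias the normal equations by $b=\tau\epsilon^2$. With information $\Lambda$, the gain is therefore wrong by $b/\Lambda$. Moving the gain by $\delta$ for an episode of length $t$ adds information $t\delta^2$, and this moves the next gain by $bt\delta^2/\Lambda^2$. Exploration of size $s$ thus begins to reinforce itself at time $\Lambda^2/(bs)$. The gain then jumps, and the jump raises the information to $b/s$. For the bootstrap, $s=\Lambda^{-1/2}$, which gives the recursion $\Lambda\mapsto b\sqrt\Lambda$.

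## V. Concluding Remarks

Bootstrap policies do recover from a structural break, but the recovery is slow and is driven by bursts in the gain. We computed its exact exponents for shrinking breaks, and its duration for breaks of fixed size.

We have not determined the exponent for $\kappa=0$ and $1<a<4$, where Theorem 2 gives only bounds, or at the boundary $\kappa=1/4$. Breaks that destabilize the loop also remain open. It would be useful to know whether resampling whole episodes, which exposes the disagreement between old and new data, removes the lock-ins.

## Appendix A: Auxiliary Results

Put $\ell=\log\tau$. We consider only the $O(\ell)$ episodes with $t_k\le\tau^{a+4}$, and all bounds are uniform over them. Let $n_k=t_{k+1}-t_k$. With sums over episode $k$, define
$$\Omega_k=\sum x(t)x(t)',\qquad N_k=\sum\xi(t+1)x(t)'.$$
The regression of past inputs on past states is described by
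$$V_k=\sum_{j<k}\Omega_j,\qquad\bar G_k=\sum_{j<k}G_j\Omega_jV_k^{-1},\qquad J_k=\sum_{j<k}(G_j-\bar G_k)\Omega_j(G_j-\bar G_k)'.\tag{2}$$
Set
$$d_k=G_k-\bar G_k,\qquad L_k=[-\bar G_k,I_r],\qquad\lambda_k=\lambda_{\min}(J_k).$$
The size of exploration is $s_k=\lambda_k^{-1/2}$ for (B) and (P), and $s_k=t_k^{-1/4}$ for (A).

Block inversion and the updating formulas for least squares give
$$U_k^{-1}=\operatorname{diag}(V_k^{-1},0)+L_k'J_k^{-1}L_k,\qquad L_kU_k=[0,J_k],\qquad L_kF_k=d_k,\tag{3}$$
$$\bar G_{k+1}=\bar G_k+d_k\Omega_kV_{k+1}^{-1},\qquad J_{k+1}=J_k+d_k(V_k^{-1}+\Omega_k^{-1})^{-1}d_k'.\tag{4}$$
For $0\prec X\preceq Y\preceq hX$, simultaneous diagonalization gives
$$X^{-1}-Y^{-1}\succeq Y^{-1}(Y-X)Y^{-1},\qquad X^{-1}-Y^{-1}\succeq h^{-1}X^{-1}(Y-X)X^{-1}.\tag{5}$$

The derivative formula in the first lemma is known [6]. We include the short proof.

**Lemma 1.** *The map $G$ is analytic near $\Theta$. For $\theta=[A,B]\in\Theta$, the matrix $D$ is invertible, and for $Y\in\mathbb R^{p\times r}$,*
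$$\mathrm dG_\theta\big(Y[-G(\theta),I_r]\big)=-H^{-1}Y'PD.\tag{6}$$
*Writing $\theta_+=[A_+,B_+]$, we also have*
$$\|B-B_+\|\le C\|(\theta-\theta_+)F_+\|+C\|G(\theta)-G_+\|.\tag{7}$$

*Proof.* The pair $(P,G)$ solves
$$P=Q_x+G'Q_uG+D'PD,\qquad Q_uG+B'PD=0.$$
The second equation gives $A=(I+BQ_u^{-1}B'P)D$, so $D$ is invertible.

On differentiating the first equation, the terms in $\mathrm dG$ cancel. What remains is a stable Lyapunov equation for $\mathrm dP$, whose forcing is linear in $(\mathrm d\theta)F$. The second equation then determines $\mathrm dG$, since $H\succ0$. The implicit function theorem gives analyticity. In the direction of (6) we have $(\mathrm d\theta)F=0$. Hence $\mathrm dP=0$ and $H\,\mathrm dG+Y'PD=0$.

Finally, $D(\theta)-D(\theta_+)=(\theta-\theta_+)F_++B(G(\theta)-G_+)$, and the first equation makes $P$ Lipschitz in $(G,D)$. Subtracting the second equation at $\theta$ and at $\theta_+$ gives (7). ∎

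Let $X_j$ be the stationary state covariance for the dynamics and gain of episode $j$. Then $\Sigma\preceq X_j\preceq CI$.

**Lemma 2.** *With probability tending to one, every episode $j$ satisfies*
$$\begin{gathered}\|\Omega_j-n_jX_j\|+\|N_j\|+\Big\|\sum\xi\Big\|+\Big\|\sum(\xi\xi'-\Sigma)\Big\|\le\ell\sqrt{n_j},\\ \sum(\|\xi\|^4+\|z\|^4)\le\ell^2n_j,\end{gathered}\tag{8}$$
*where the sums are over the episode. On this event, for $t_k\ge\tau^{1/5}$,*
$$V_k\asymp\Omega_k\asymp t_kI,\qquad\|\bar G_k\|\le C,\qquad\lambda_{\min}(U_k)\asymp\lambda_k.$$
*If also $\lambda_{\min}(U_k)\ge t_k^{1/4}$, then*
$$U_k\asymp\bar U_k:=\sum_{j<k}n_jF_jF_j',\qquad\Big\|\sum_{j<k}N_jF_j'U_k^{-1/2}\Big\|\lesssim1.\tag{9}$$

*Proof.* Contraction gives $\sup_t\mathbb E\|x(t)\|^4\le C$. If $M$ is the closed loop in episode $j$, then
$$\Omega_j-M\Omega_jM'-n_j\Sigma=x(t_j)x(t_j)'-x(t_{j+1})x(t_{j+1})'+\sum(\xi\xi'-\Sigma)+N_jM'+MN_j'.$$
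The Lyapunov operator has a uniformly bounded inverse. By martingale orthogonality, each term in the first line of (8) has second moment at most $Cn_j$. Markov's inequality gives failure probability $O(\ell^{-2})$ per episode, which proves (8).

The bounds on $V_k$, $\Omega_k$ and $\bar G_k$ follow directly. The eigenvalue comparison follows from (3) and $J_k\preceq Ct_kI$.

For any vector $w$, Cauchy–Schwarz gives
$$\Big|w'\Big(U_k-\sum_{j<k}n_jF_jX_jF_j'\Big)w\Big|\le\ell\sum_{j<k}\sqrt{n_j}\|F_j'w\|^2\lesssim\|w\|(w'\bar U_kw)^{1/2}.\tag{10}$$
This proves the first part of (9). That part implies $n_j\|F_j'U_k^{-1/2}\|^2\le C$, and the second part follows. ∎

**Lemma 3.** *Take any sequence of histories satisfying (8), ending at times $t_k\ge\tau^{1/5}$ at which a model is drawn. Conditionally on the history, with probability $1-O(\ell^{-2})$,*
$$\hat\theta_k-\tilde\theta_k=\hat\Sigma^{1/2}WU_*^{-1/2}+O^*(s_k^2),\qquad\|W\|\lesssim1.\tag{11}$$
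*The matrices $\hat\Sigma\asymp I$ and $U_*$ are determined by the history. We have $U_*\asymp U_k$ for (B) and (P), and $U_*=\sqrt{t_k}\,I$ for (A).*

*Moreover, if $f$ is a history-dependent polynomial of bounded degree with a coefficient of magnitude at least one, then*
$$\mathbb P(|f(W)|\le1/\ell\mid\text{history})\to0.\tag{12}$$

*Proof.* For (P) and (A), take $W=Z$ and $\hat\Sigma=I$.

For (B), let $\hat\Sigma$ be the sample covariance of the residuals $\xi(t+1)+(\theta(t)-\tilde\theta_k)z(t)$. By (8) and $\tilde\theta_k\in\Theta$, the sample cross-covariance of these two summands tends to zero. Therefore $\Sigma/2\preceq\hat\Sigma\preceq CI$. The centered residuals have fourth moment at most $C\ell^2$.

The surrogate closed loops are contractions. The proof of Lemma 2 thus applies to the surrogate, with larger powers of $\ell$. Let $X_j^*\asymp I$ be its stationary covariances, let $\hat U$ be its Gram matrix, and put $U_*=\sum_{j<k}n_jF_jX_j^*F_j'$. Then $U_*\asymp U_k$, and (10) gives
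$$U_*^{-1/2}\hat UU_*^{-1/2}=I+O^*(\lambda_k^{-1/2}).$$
Set $W=\hat\Sigma^{-1/2}\sum_t\hat\xi(t+1)\hat z(t)'U_*^{-1/2}$. As in (9), $\|W\|\lesssim1$. The surrogate normal equations now give (11).

The matrix $W$ is a sum of martingale differences, and its predictable covariance tends to the identity in probability. The sum of the fourth moments of the differences is
$$\lesssim\sum_{j<k}n_j\|U_*^{-1/2}F_j\|^4\lesssim\lambda_k^{-1}\ll1.$$
These two conditions imply convergence in distribution to a standard Gaussian matrix, by the martingale central limit theorem [15, Section 3.2].

For (12), normalize $f$ by its largest coefficient and pass to a subsequence along which the coefficients converge. The limit is a nonzero polynomial, whose zero set has Gaussian measure zero. ∎

Since the sequence of histories was arbitrary, (12) holds uniformly over them.

**Lemma 4.** *With probability tending to one, the following hold for $t_k\ge\tau^{1/4}$.*

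*(a) Every fallback has $d_k\approx1$ and $\|G_k-G_+\|\gtrsim1$.*

*(b) We have $\lambda_k\gtrsim\sqrt{t_k}$. Consequently $\lambda_k^{-1/2}\lesssim s_k\lesssim t_k^{-1/4}$.*

*(c) All but $o(\ell)$ episodes satisfy*
$$\|J_k^{-1}-J_{k+1}^{-1}\|\gtrsim t_ks_k^2/\lambda_k^2.\tag{13}$$

*Proof.* We work from time $\tau^{1/5}$ on. If the smallest singular value of $d_k$ is at most $\delta$, then some row lies within $\sqrt r\,\delta$ of the span of the others. For a uniform draw from $\mathcal G$ this has probability at most $C\delta$, because $r\le p$. The same bound holds for the event $\|G_k-G_+\|\le\delta$. Taking $\delta=\ell^{-2}$ proves (a).

In the first of these episodes, either the eigenvalue test is passed or a fallback occurs. By (4), $\lambda_k\ge1$ from the next episode on.

Let $v$ be a unit eigenvector of $J_k$ for $\lambda_k$. We claim that, with conditional probability $1-o(1)$,
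$$\|v'd_k\|\gtrsim s_k.\tag{14}$$
Fallbacks satisfy this by (a). If $\|v'(G(\tilde\theta_k)-\bar G_k)\|$ exceeds a small constant $c_0$, then (14) follows from (11), since $s_k\ll1$.

Otherwise, consider the parameter direction $yv'L_k$, with $y$ a unit vector. By (6), the derivative of $v'G$ at $\tilde\theta_k$ in this direction is
$$-(v'H^{-1}v)\,y'PD+O(c_0),$$
which has norm at least $c$. Since $v'L_kU_kL_k'v=\lambda_k$, this direction corresponds in (11) to a value of $W$ of norm at most $C/s_k$. Thus, up to $O^*(s_k^2)$, some coordinate of $v'(G(\hat\theta_k)-\bar G_k)$ is an affine function of $W$ with a coefficient of magnitude at least $cs_k$. Now (12) proves the claim. By Markov's inequality, (14) fails in only $o(\ell)$ episodes, with probability tending to one.

Put $h=e^{\sqrt\ell}$. Since $1\le\det J_k\le\tau^C$, only $O(\sqrt\ell)$ episodes have $\det J_{k+1}>h\det J_k$. In all the others, $J_{k+1}\preceq hJ_k$. When this and (14) both hold, (4) gives
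$$t_ks_k^2\lesssim v'(J_{k+1}-J_k)v\le h\lambda_k.$$
Hence $\lambda_k\gtrsim\sqrt{t_k}$, and (5) gives (13). Every episode with $t_k\ge\tau^{1/4}$ is preceded by such an episode within $o(\ell)$ updates. Since $\lambda_k$ is nondecreasing, (b) follows. ∎

Let $X_-$ be the stationary state covariance under $\theta_-$ and $G_-$.

**Lemma 5.** *With probability tending to one,*
$$\sum_{t<\tau}\|u(t)-G_-x(t)\|^2\lesssim\sqrt\tau,\qquad U_m=\tau F_-X_-F_-'+O^*(\tau^{3/4}),$$
$$\|\bar G_m-G_-\|\lesssim\tau^{-1/4},\qquad J_m\approx\sqrt\tau,\qquad d_m\approx\tau^{-1/4}.$$

*Proof.* For $\tau^{1/4}\le t_k\le\tau$, (9), (11) and Lemma 4 place $\tilde\theta_k$ and $\hat\theta_k$ within $O^*(t_k^{-1/4})$ of $\theta_-$. No fallback occurs, and $\|G_k-G_-\|\lesssim t_k^{-1/4}$. Summing over episodes gives the first three claims, because $X_j$ is Lipschitz in the gain.

The matrix $J_m$ is a residual sum of squares, so its trace is at most the first sum. With Lemma 4(b), this gives $J_m\approx\sqrt\tau$. We also have $\|d_m\|\lesssim\tau^{-1/4}$.

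It remains to bound the smallest singular value of $d_m$. A parameter direction $YL_m$ corresponds in (11) to a value of $W$ of norm $\lesssim\tau^{1/4}\|Y\|$. By (6), the derivative of $G$ in this direction is $-H^{-1}Y'PD+o(\|Y\|)$, a uniformly invertible function of $Y$.

Therefore, up to $O^*(\tau^{-1/4})$, the matrix $\tau^{1/4}d_m$ is affine in $W$, and its linear part equals $[I_r,0]$ at some $W$ of norm $\lesssim1$. The leading $r\times r$ minor of this affine function is a polynomial with a top-degree coefficient of magnitude $\gtrsim1$. By (12), the minor has magnitude $\gtrsim1$ with probability tending to one. Together with the upper bound on $\|d_m\|$, this proves $d_m\approx\tau^{-1/4}$. ∎

The last lemma is a version of the regret decomposition in [5].

**Lemma 6.** *Let $\mathcal D_n=\sum_{t<n}\|u(t)-G(\theta(t))x(t)\|^2$. With probability tending to one,*
$$c\mathcal D_n-\ell^C\le\mathcal R_n\le C\mathcal D_n+\ell^C.$$

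*Proof.* Let $x^\star$ be the state under $\pi^\star$, and put $y=x-x^\star$. Then $y(t+1)$ is determined before $\xi(t+1)$ is drawn, and contraction gives $\sum_{t\le n}\|y(t)\|^2\le C\mathcal D_n$.

Completing the square with the Riccati equation writes $\mathcal R_n$ as
$$\sum_{t<n}\big\|H(\theta(t))^{1/2}\big(u(t)-G(\theta(t))x(t)\big)\big\|^2+2\sum_{t<n}\xi(t+1)'P(\theta(t))y(t+1),$$
plus quadratic forms in $x$ and $x^\star$ at times $\tau$ and $n$. Those forms have bounded absolute expectation.

The second sum is a martingale with predictable variation at most $C\mathcal D_n$, and $\mathbb E\mathcal D_n\le Cn$. Stop it before its variation exceeds $2^i$, and apply Chebyshev's inequality for each $0\le i\le C\ell$. With probability tending to one, its absolute value is at most $C\ell\sqrt{1+\mathcal D_n}$. The lemma follows. ∎

## Appendix B: Proof of Theorem 1

Fix any sequence of sample paths satisfying the conclusions of Appendix A. The remaining argument is deterministic, and proving the limit along every such sequence proves convergence in probability. From now on, $H,P,D$ are evaluated at $\theta_+$. Put $b=\tau\epsilon^2$.

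### Step 1: The error after the break

This step also applies when $\kappa=0$.

Replace the input coordinate $u$ by $u-G_+x$. This fixed change of regressor preserves $V_k,J_k,d_k$. It replaces the gains by
$$g_k=G_k-G_+,\qquad\bar g_k=\bar G_k-G_+.$$
We keep the symbols $U_k,F_k,L_k$ for the transformed matrices. The error of a model $\theta$ becomes $[(\theta-\theta_+)F_+,\ B-B_+]$. Let $e_k$ and $\hat e_k$ be the errors of $\tilde\theta_k$ and $\hat\theta_k$.

For $k\ge m$, the normal equations read
$$e_kU_k=\Psi+\sum_{j<k}N_jF_j',\tag{15}$$
where $\Psi=[\Psi_1,\Psi_2]$ is the error of $\theta_-$ multiplied by $U_m$. By Lemma 5,
$$\Psi=\epsilon\tau\,\Delta F_-X_-\,[I_p,(G_--G_+)']+O^*(\epsilon\tau^{3/4}).$$
Assumption 2 therefore gives
$$\Psi_1\approx\tau\epsilon,\qquad\Psi_2\approx b\ \text{ if }\kappa<\tfrac14,\qquad\|\Psi_2\|\lesssim\epsilon\tau^{3/4}\ \text{ if }\kappa>\tfrac14.\tag{16}$$

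By (9) and (11), $e_k=\Psi U_k^{-1}+O^*(s_k)$, and the same holds for $\hat e_k$ whenever a model is drawn. By (3),
$$\Psi U_k^{-1}=[\Psi_1V_k^{-1}-K_k\bar g_k,\ K_k],\qquad K_k=(\Psi_2-\Psi_1\bar g_k')J_k^{-1}.\tag{17}$$
It follows that
$$\|g_k\|\lesssim\|\Psi U_k^{-1}\|+s_k\lesssim\tau\epsilon/t_k+\|K_k\|+s_k.\tag{18}$$
This includes fallbacks, since they require an error of constant size. If the right side is $\ll1$, there is no fallback, and (6) gives
$$g_k=-H^{-1}K_k'PD+O^*\big(\tau\epsilon/t_k+\|K_k\|\|\bar g_k\|+\|K_k\|^2+s_k\big).\tag{19}$$

Let $S_k=\sum_{j<k}\operatorname{tr}(g_j\Omega_jg_j')$. Then
$$S_{k+1}-S_k\asymp t_k\|g_k\|^2,\qquad t_k\|\bar g_k\|^2\le CS_k,\qquad S_k\ge\lambda_k\gtrsim\sqrt{t_k}.\tag{20}$$
By Lemma 5, $|S_k-\mathcal D_{t_k}|\lesssim b+\sqrt\tau$. This is polynomially smaller than every lower bound claimed in Theorems 1 and 2. By Lemma 6 and monotonicity of $\mathcal D_n$, it suffices to prove the claimed bounds for $S_k$ with $t_k\asymp\tau^a$.

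Suppose that $\lambda_{k'}\gg\tau\epsilon$ for some $k'\ge m$. For $k\ge k'$, (17), (18) and (20) yield
$$S_{k+1}\le(1+\tau^{-c})S_k+O^*\big(b+\sqrt{t_k}+t_k\|\Psi_2\|^2/\lambda_k^2\big).$$
There are only $O(\ell)$ episodes, so
$$S_k\lesssim S_{k'}+b+\sqrt{t_k}+\sum_{k'\le j<k}t_j\|\Psi_2\|^2/\lambda_j^2.\tag{21}$$

### Step 2: Amplification, and part (i)

Since $U_m\preceq U_k$,
$$\|\Psi U_k^{-1}\|\le C\epsilon\|U_m\|^{1/2}\|U_k^{-1}\|^{1/2}\le C\epsilon\sqrt{\tau/\lambda_k}.$$
If $\kappa\ge1/2$, then (18) gives $\|g_k\|\lesssim t_k^{-1/4}$. Hence $S_k\approx\sqrt{t_k}$, as claimed.

Now let $0<\kappa<1/2$. Lemma 5 and (4) give
$$J_{m+1}\approx\sqrt\tau,\qquad\bar g_{m+1}-\bar g_m\approx\tau^{-1/4}.$$
By (3), $\|\Psi_2-\Psi_1\bar g_m'\|\le C\epsilon\|J_m\|\lesssim\epsilon\sqrt\tau$. Therefore
$$K_{m+1}=\big(O^*(\epsilon\sqrt\tau)-\Psi_1(\bar g_{m+1}-\bar g_m)'\big)J_{m+1}^{-1}\approx\epsilon\tau^{1/4}.\tag{22}$$

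Suppose $1/4<\kappa<1/2$. Then $\|\bar g_{m+1}\|\lesssim\tau^{-1/4}$, and (19) shows that both $g_{m+1}$ and $d_{m+1}$ are $\approx\epsilon\tau^{1/4}$. Thus
$$\lambda_{m+2}\approx S_{m+2}\approx\epsilon^2\tau^{3/2}\gg\tau\epsilon.$$
For $j\ge m+2$, (16) gives $\|\Psi_2\|^2\lesssim\lambda_j$. Each summand in (21) is therefore $\lesssim\sqrt{t_j}$. With (20), this gives $S_k\approx\epsilon^2\tau^{3/2}+\sqrt{t_k}$ and proves part (i).

For the rest of this appendix, let $0<\kappa<1/4$. By (22), $\tilde\theta_{m+1}\notin\Theta$. Episode $m+1$ is a fallback, so Lemma 4(a) and (4) give
$$\lambda_{m+2}\approx S_{m+2}\approx\tau.\tag{23}$$
Afterwards the right side of (18) is $\ll1$, and there are no further fallbacks.

Moreover, (21) and $\lambda_j^2\gtrsim t_j$ give $S_k\lesssim b^2+\sqrt{t_k}$. This proves part (ii) for $a\ge4\mu$.

### Step 3: The induction

We show that, for each fixed $i$, there is an episode $k_i\ge m+2$ with
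$$t_{k_i}\approx\tau^{a_i},\qquad\lambda_{k_i}\approx S_{k_i}\approx\tau^{j_i}.\tag{24}$$
The case $i=0$ is (23). Assume (24) for some $i$, and put
$$\Lambda=\tau^{j_i},\qquad\gamma=b/\Lambda,\qquad T=\tau^{a_{i+1}},\qquad\Lambda^+=\tau^{j_{i+1}}.$$
Let $\sigma(t)=\Lambda^{-1/2}$ for (B) and (P), and $\sigma(t)=t^{-1/4}$ for (A). Then $s_k\lesssim\sigma(t_k)$ for $k\ge k_i$.

Recursion (1) and $1\le j_i<2\mu$ give
$$\begin{gathered}\Lambda^{-1/2}\ll\gamma\le\epsilon^2,\qquad t_{k_i}\ll\Lambda/\gamma^2\ll T\ll\Lambda^2,\\ T\sigma(T)=\Lambda/\gamma,\qquad\Lambda^+=T\gamma^2=b/\sigma(T).\end{gathered}\tag{25}$$
By (17), (20) and (21), for $k\ge k_i$,
$$S_k\lesssim\Lambda+t_k\gamma^2,\qquad\|\bar g_k\|\lesssim\gamma+\sqrt{\Lambda/t_k},\qquad\|K_k\|\lesssim\gamma+\epsilon\sqrt{\Lambda/t_k}.\tag{26}$$
Put $\Gamma=\Psi_2'PD\in\mathbb R^{r\times p}$, so that $\Gamma\approx b$. When $t_k\ge\Lambda/\gamma^2$, we have $\|\bar g_k\|\lesssim\gamma$ and $s_k\lesssim t_k^{-1/4}\ll\gamma$. Then (19) becomes
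$$\|g_k+H^{-1}J_k^{-1}\Gamma\|\ll\gamma.\tag{27}$$

### Step 4: The lock-in lasts until time $T$

Fix a small $\eta>0$. We prove that
$$J_k\approx\Lambda\qquad\text{for }t_{k_i}\le t_k\le T\tau^{-\eta}.\tag{28}$$

Losing a constant factor per episode would change the exponent, so we use a quantity with an exact additive recursion. Set $\tilde g_k=G(\tilde\theta_k)-G_+$ and $y_k=(\bar g_k-\tilde g_k)V_k$. By (2),
$$y_{k+1}=y_k+(g_k-\tilde g_k)\Omega_k+(\tilde g_k-\tilde g_{k+1})V_{k+1}.$$
Write $q_k=t_k\|d_k\|$. Then
$$q_k\lesssim\|y_k\|+t_k\sigma(t_k),\qquad\|y_{k+1}-y_k\|\lesssim t_k\sigma(t_k)+t_k\|e_{k+1}-e_k\|.\tag{29}$$

Equation (15) gives
$$e_{k+1}-e_k=(N_k-e_kF_k\Omega_k)F_k'U_{k+1}^{-1}.$$
We bound the two factors separately. First,
$$U_{k+1}^{-1}F_k=U_k^{-1}F_k(I+\Omega_kF_k'U_k^{-1}F_k)^{-1},$$
and the last inverse is bounded because $\Omega_k\asymp t_kI$. By (3), $t_k\|U_{k+1}^{-1}F_k\|\lesssim1+q_k/\Lambda$.

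Second, (3), (9) and (17) give
$$e_kF_k=\Psi_1V_k^{-1}+K_kd_k+O^*\big(t_k^{-1/2}+\Lambda^{-1/2}\|d_k\|\big).$$
Combining these with (26), we obtain
$$t_k\|e_{k+1}-e_k\|\lesssim\Big[\tau\epsilon+\sqrt{t_k}+q_k\big(\gamma+\epsilon\sqrt{\Lambda/t_k}\big)\Big]\Big(1+\frac{q_k}{\Lambda}\Big).\tag{30}$$

Define the nondecreasing sequence $w_k=\sqrt{\Lambda t_{k_i}}+t_k\sigma(t_k)$. Since $\lambda_{k_i}\le Ct_{k_i}$, we have $w_k\gtrsim\Lambda$. At time $t_{k_i}$, (17), (25) and (26) bound both $\|\bar g_{k_i}\|$ and $\|\tilde g_{k_i}\|$ by $O^*(\sqrt{\Lambda/t_{k_i}})$. Hence $\|y_{k_i}\|\lesssim w_{k_i}$.

By (25), there is $c_1>0$ such that, throughout the range in (28),
$$\frac{\tau\epsilon+\sqrt{t_k}+w_k\big(\gamma+\epsilon\sqrt{\Lambda/t_k}\big)}{\Lambda}\lesssim\epsilon+\frac{\sqrt T}{\Lambda}+\gamma\sqrt{\frac{t_{k_i}}{\Lambda}}+\frac{t_k\sigma(t_k)}{T\sigma(T)}\le\tau^{-c_1}.$$

Suppose that $q_j\le\tau^{c_1/3}w_j$ for $k_i\le j\le k$. Then the right side of (30) at each such $j$ is $\lesssim\tau^{-c_1/3}w_j$. Summing (29) over $O(\ell)$ episodes gives $\|y_{k+1}\|\lesssim w_{k+1}$, and hence $q_{k+1}\lesssim w_{k+1}$. This reproduces the hypothesis at $k+1$.

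Thus $q_k\lesssim w_k$ throughout the range. By (4) and $T\ll\Lambda^2$,
$$\|J_{k+1}-J_k\|\le Cq_k^2/t_k\lesssim\Lambda+t_k\sigma(t_k)^2\lesssim\Lambda.$$
Since $\|J_{k_i}\|\le S_{k_i}$, summing proves (28).

By (26)–(28), we have $\lambda_k\approx\Lambda$ and $S_k\approx\Lambda+t_k\gamma^2$ in this range. Letting $\eta$ tend to zero sufficiently slowly gives an episode $k^\circ$ with
$$t_{k^\circ}\approx T,\qquad J_{k^\circ}\approx\Lambda.$$

### Step 5: The lock-in ends at time $T$

Put $\Lambda^*=2\|J_{k^\circ}\|\approx\Lambda$. For $k>k^\circ$, let $\nu_k$ be the number of eigenvalues of $J_k$ above $\Lambda^*$. This number is nondecreasing.

*An eigenvalue that leaves the old level reaches the new one.* The positive semidefinite matrix $J_{k^\circ}^{-1}-J_k^{-1}$ has at least $\nu_k$ eigenvalues that are at least $1/\Lambda^*$. By (27), $g_k-g_{k^\circ}$ has at least $\nu_k$ singular values $\gtrsim\gamma$. Keeping only episodes $k^\circ$ and $k$ in (2) gives
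$$J_{k+1}\succeq c\,t_{k^\circ}(g_k-g_{k^\circ})(g_k-g_{k^\circ})'.$$
Therefore
$$J_{k+1}\text{ has at least }\nu_k\text{ eigenvalues}\gtrsim T\gamma^2=\Lambda^+.\tag{31}$$

*Every eigenvalue leaves the old level.* Fix a small $\eta>0$. Suppose that, along a subsequence, $\nu_k<r$ for all $t_k\le T\tau^{2\eta}$.

The interval $[T\tau^\eta,T\tau^{2\eta}]$ then contains a run of at least $c\ell$ episodes on which $\nu_k$ is constant. Discard the first episode of the run. By (31), each remaining $J_k$ has $\nu_k$ eigenvalues $\gtrsim\Lambda^+$, while its other eigenvalues are $\approx\Lambda$. Let $\mathcal K_k\ne\{0\}$ be the span of the eigenvectors for the latter eigenvalues.

Put
$$M_k=J_k^{-1}-J_{k+1}^{-1},\qquad\chi_k=\|M_k\|.$$
By Lemma 4(c) and (25), some episode in the first half of the run satisfies
$$\chi_k\gtrsim t_k\sigma(t_k)^2/\Lambda^2\ge\tau^{\eta/2}/\Lambda^+.$$
We claim that, whenever $k,k+1,k+2$ lie in the run,
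$$\chi_k\ge\tau^{\eta/4}/\Lambda^+\quad\Longrightarrow\quad\chi_{k+1}\ge\tau^\eta\chi_k.\tag{32}$$
A bounded number of iterations then contradicts $\chi_k\le1/\lambda_k$.

To prove (32), we first compute the movement of the gain. Let $E=U_k^{-1}-U_{k+1}^{-1}\succeq0$. Its lower right block is $M_k$. With $\bar F=[I_p,\bar g_k']'$, (3) gives $\bar F'E\bar F\preceq V_k^{-1}$. Since $1/t_k\le\gamma^2/\Lambda^+\le\gamma^2\chi_k$,
$$\|E_{11}\|^{1/2}\le Ct_k^{-1/2}+\|\bar g_k\|\chi_k^{1/2}\lesssim\gamma\chi_k^{1/2}.$$
Positivity of $E$ then gives $\|E_{12}\|\lesssim\gamma\chi_k$. Using $\|\Psi_1\|\gamma\lesssim b\epsilon$, we get
$$\hat e_{k+1}-\hat e_k=-\Psi E+O^*(\sigma(T))=-[0,\Psi_2M_k]+O^*\big(\epsilon b\chi_k+b/\Lambda^+\big).$$
The last error is $\ll b\chi_k$. Both models are within $O^*(\gamma)$ of $\theta_+$, so the derivative of $G$ on the segment between them is within $O^*(\gamma)$ of its value at $\theta_+$. By (6),
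$$\|g_{k+1}-g_k-H^{-1}M_k\Gamma\|\ll b\chi_k.\tag{33}$$

Next we show that this movement excites a direction with little information. Let $f$ be a unit top eigenvector of $M_k$. For a unit vector $w\perp\mathcal K_k$,
$$\chi_k(w'f)^2\le w'J_k^{-1}w\lesssim1/\Lambda^+.$$
Thus the distance from $f$ to $\mathcal K_k$ is $\ll1$.

Every unit $v\in\mathcal K_{k+2}$ satisfies $v'J_kv\le\Lambda^*\ll\Lambda^+$, so its distance to $\mathcal K_k$ is also $\ll1$. The two subspaces have equal dimension. We can therefore choose a unit $v\in\mathcal K_{k+2}$ with $\|v-f\|\ll1$. Then $v'H^{-1}f\ge c$, and (33) together with $\Gamma\approx b$ gives
$$\|v'(g_{k+1}-g_k)\|\gtrsim b\chi_k.$$

By (4), $g_{k+1}-g_k=d_{k+1}-d_kV_kV_{k+1}^{-1}$. Applying (4) again,
$$v'(J_{k+2}-J_k)v\gtrsim t_kb^2\chi_k^2.$$
Finally, test the first inequality in (5), for $X=J_k$ and $Y=J_{k+2}$, on the vector $J_{k+2}v$. This vector has norm at most $\Lambda^*$, so
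$$\chi_k+\chi_{k+1}\gtrsim t_k\gamma^2\chi_k^2\ge\tau^\eta\Lambda^+\chi_k^2\ge\tau^{5\eta/4}\chi_k.$$
This proves (32).

Consequently $\nu_k=r$ by time $T\tau^{2\eta}$, for every fixed $\eta>0$. Letting $\eta$ tend to zero slowly and using (31), we obtain an episode $k_{i+1}$ with $t_{k_{i+1}}\approx T$ and $\lambda_{k_{i+1}}\gtrsim\Lambda^+$. By (26), $S_{k_{i+1}}\lesssim\Lambda^+$. This is (24) for $i+1$.

Step 4 now gives both assertions of part (ii) for $a_i<a<a_{i+1}$. The regret exponent at the endpoints follows because $S_k$ is nondecreasing and $\rho$ is continuous. ∎

## Appendix C: Proof of Theorem 2

We use Step 1 of Appendix B with $\epsilon=1$. By (18) and Lemma 4(b),
$$t_k\|g_k\|^2\lesssim t_k\tau^2/\lambda_k^2+t_ks_k^2\lesssim\tau^2+\sqrt{t_k}.$$
Summing over episodes proves the upper bound. The lower bound $\sqrt n$ follows from (20).

It remains to treat $1<a<4$. Suppose that, along a subsequence, $t_k\asymp\tau^a$ and $S_{k+1}\le\tau^\alpha$ for some fixed $\alpha<(2+a)/3$. By (20),
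$$\lambda_k\le\tau^\alpha,\qquad\|g_k\|+\|\bar g_k\|\lesssim\tau^{(\alpha-a)/2}\ll1.$$
Episode $k$ is therefore not a fallback, by Lemma 4(a). Equations (16) and (17) give $\|K_k\|\approx\tau/\lambda_k$.

Applying (7) to $\hat\theta_k$ yields
$$\|K_k\|\lesssim\|g_k\|+\tau/t_k+\|K_k\|\|\bar g_k\|+\lambda_k^{-1/2}+t_k^{-1/4}.$$
The third and fourth terms are $\ll\|K_k\|$, since $\|\bar g_k\|\ll1$ and $\alpha<2$. Each remaining term is $\lesssim\tau^{(1-a)/3}$. On the other hand,
$$\|K_k\|\gtrsim\tau^{1-\alpha}\gg\tau^{(1-a)/3}.$$
This contradiction proves the lower bound. ∎
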